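# Exact Invariance from Finite Samples for Semi-supervised Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Many adaptation methods look for a representation whose joint law with the label is the same in the source and target domains. Testing this property takes a sample that grows with the feature space. Distribution-free theory therefore usually replaces it by indistinguishability to a fixed class of discriminators. We show that exact invariance can be fully exploited without being tested.

Take any finite family $\mathcal F$ of encoder–head pairs, any bounded loss on a fixed finite label set, and any number $m$ of target labels. With $\mathrm{poly}(m,1/\varepsilon)\cdot\log|\mathcal F|$ source and unlabeled target points, the minimax regret is within $\varepsilon$ of that of an oracle that knows both of these distributions and has the same $m$ labels. No regularity is assumed, and the sizes of the input and feature spaces play no role.

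For realizable classification and regression, we also characterize the number of target labels required and give an explicit algorithm. If any learner succeeds, this algorithm succeeds with constant-factor losses in labels and error, using $O(\log|\mathcal F|)$ times as much other data. Finally, the oracle theorem fails for conditional invariance alone, and bounds based on fixed discriminators can require exponentially more target labels.

## 1. Introduction

A predictor is often deployed on a distribution other than the one it was trained on. Unsupervised domain adaptation responds by learning a representation $Z=g(X)$ that hides the domain index $D$ and supports an accurate source predictor [2, 3]. These two requirements can hold while the target predictions are wrong [4].

Semi-supervised domain adaptation (Semi-DA) adds a few labeled target points. For this setting, Li et al. [1] proposed to align the feature marginals and the label conditionals together, by driving

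$$I(D;Y,Z)=I(D;Z)+I(D;Y\mid Z)$$

to zero. Their aim was to get the most out of the scarce target labels. Their bounds do not say how many labels this saves: the encoder is fixed, and the bounds contain the full cost of learning the head from target labels alone.

There is a basic obstacle to saying more. Deciding whether $I(D;Z)$ is zero or a positive constant takes $\Omega(|\mathcal Z|^{2/3})$ samples [5], which is exponential in the length of the feature vector. A learner of realistic size cannot know which of its encoders are invariant. This leads to the question we study: *how many target labels does joint invariance save, and how much of the saving survives when the other data are finite?*

We show that, in the minimax sense, all of it survives. The reason is that $D\perp(Y,Z)$ is a linear constraint on the pair of domains, so it is preserved under averaging. Conditional invariance alone is not. Our contributions are as follows.

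- **An oracle theorem.** Polynomially many source and unlabeled points are worth as much as exact knowledge of their distributions, with no additional target label (Theorem 4.1).
- **The label complexity and an algorithm.** For realizable classification and regression, one packing quantity bounds the number of target labels from above and below (Theorem 4.2). The algorithm constructs surrogate domains on which every true invariance nearly holds.
- **Consequences and separations.** For monotone adapters, the number of target labels is independent of the backbone and the head (Theorem 6.1). We also show that the oracle theorem fails for conditional invariance, that fixed discriminators can lose exponentially, and that the dependence on $\log|\mathcal F|$ is necessary.

## 2. Related Work

### 2.1 Domain Adaptation

Classical bounds measure shift through a fixed class of tests [2], as do adversarial training [3] and recent refinements based on multiaccuracy [6]. Chuang et al. [7] observed that adaptation is much more sensitive to the complexity of the encoder than to that of the head. Hanneke and Kpotufe [8] determine the value of target labels in terms of a transfer exponent between the domains. In semi-supervised learning, Göpfert et al. [13] stress that knowing the marginal and having a finite unlabeled sample are different resources.

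### 2.2 Invariant Risk Minimization

Invariant risk minimization [9] asks for a representation with a shared optimal head. The closest label bounds are those of Bhattacharjee et al. [10] and Kostin et al. [11]. The first work bounds the target labels by a dimension of the whole encoder class, for margin-separated distributions and large source samples. The second gives matching bounds for choosing among source-trained linear predictors, in terms of their risk margins. Neither determines how far exact marginal invariance reduces the set of candidates. Ben-David and Urner [12] showed that covariate shift can require samples polynomial in the domain size. Proposition 6.2 adapts their argument.

### 2.3 Statistical Tools

Bousquet, Kane and Moran [14] introduced the idea of constructing a distribution that is as close to each of several candidates as the truth is. Its sample complexity in total variation was improved in [15] and made optimal in [16, 17]. Lemma 5.1 carries this idea to convex sets in Hellinger distance, using the affinity duality behind the tests of Le Cam and Birgé [18, 19]. Learning from a net under a known marginal is due to Benedek and Itai [20], and local packing arguments go back to [18, 19]. The proof of Theorem 4.1 conditions on a random number of samples, as in the pinning lemma [21, 22].

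## 3. Preliminaries

### 3.1 Domains and Representations

The input spaces $\mathcal X_S,\mathcal X_T$ are finite sets of arbitrary size. The source $P$ and the target $Q$ are laws on $\mathcal X_S\times\mathcal Y$ and $\mathcal X_T\times\mathcal Y$, with input marginals $\mu$ and $\nu$.

A *model* $f=(g,h)$ consists of an encoder $g:\mathcal X_S\sqcup\mathcal X_T\to\mathcal Z$ and a head $h:\mathcal Z\to\hat{\mathcal Y}$. We write $f(x)=h(g(x))$. Both shared and domain-specific encoders are allowed. We fix a finite family $\mathcal F$ of models and put

$$L=1+\ln|\mathcal F|.$$

For a network, $L$ is of the order of the number of bits in its trainable weights.

Unless stated otherwise, $\hat{\mathcal Y}$ is finite, $K=|\mathcal Y|\ge2$ is finite, and the loss $\ell$ takes values in $[0,1]$. Risks are denoted $\mathrm{err}_P$ and $\mathrm{err}_Q$. Let $\Delta_f(P,Q)$ be the total variation distance between the laws of $(g(X),Y)$ under $P$ and $Q$. With $D$ uniform on the two domains, Pinsker's inequality gives

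$$\mathrm{err}_Q(f)\le \mathrm{err}_P(f)+\Delta_f(P,Q),\qquad \Delta_f\le\sqrt{2I(D;Y,Z)}.\tag{1}$$

We write $\mathrm{hel}(p,q)=\|\sqrt p-\sqrt q\|_2$ and $\|\phi\|_\nu^2=\mathbb E_\nu\phi^2$. The letters $c,C$ denote positive universal constants.

### 3.2 Semi-supervised Domain Adaptation

A learner receives $n$ labeled source points, $n$ unlabeled target points and $m\ge0$ labeled target points, all independent. It may randomize and may output any predictor $\hat f$.

Fix $\lambda\ge1$. The benchmark for a model is its source error plus a penalty for violating joint invariance:

$$B_f(P,Q)=\mathrm{err}_P(f)+\lambda\,\Delta_f(P,Q).$$

If $f$ is jointly invariant, $B_f$ equals its target error. The minimax regret is

$$\mathcal R(n,m)=\inf_{\text{learners}}\ \sup_{P,Q}\Big\{\mathbb E\,\mathrm{err}_Q(\hat f)-\min_{f\in\mathcal F}B_f(P,Q)\Big\}.$$

We write $\mathcal R(\infty,m)$ for the same quantity for an *oracle*, which is given $P$ and $\nu$ exactly, together with the $m$ labeled target points. The oracle knows $I(D;Z)$ and the source conditional of $Y$ given $Z$ for every encoder.

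## 4. Generalization Bounds under Exact Invariance

We first state a result that makes no assumption on the domains. We then identify the label complexity when an invariant model is correct. All proofs are in the appendix.

**Theorem 4.1 (Finite samples match the oracle).** Let $m\ge0$, $M=m+1$ and $0<\varepsilon\le1$. If

$$n\ \ge\ \frac{CK^7}{\varepsilon^2}\Big(\lambda^2+\frac{M^3}{\varepsilon^2}\Big)\Big(L+\frac{M^2}{\varepsilon^2}\Big),$$

then

$$\mathcal R(\infty,m)\ \le\ \mathcal R(n,m)\ \le\ \mathcal R(\infty,m)+\varepsilon .$$

The same holds if both suprema are restricted to pairs with $(P,\nu)$ in any given nonempty convex set.

Thus any uniform regret bound proved with known distributions is also a finite-sample bound. The convex set can encode support conditions, density bounds or moment constraints. The case $m=0$ is unsupervised adaptation.

For the second result, we consider two noise conditions relative to a model $f^*$.

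- *Classification:* models and labels are $\{0,1\}$-valued, and $\Pr(Y\ne f^*(X)\mid X)\le1/4$.
- *Regression:* models are $[0,1]$-valued, $Y\in[-1,2]$, and $\mathbb E[Y\mid X]=f^*(X)$.

A pair $(P,Q)$ is *realizable* if some $f^*\in\mathcal F$ satisfies the noise condition in both domains and has $I(D;Y,Z)=0$. Let $m^*(n,\varepsilon)$ be the least $m$ for which some learner achieves $\|\hat f-f^*\|_\nu^2\le\varepsilon$ with probability at least $0.9$ on every realizable pair. This error is the excess square loss in regression. For classifiers it is within a factor of two of the excess error rate.

**Definition 4.1.** An *$(\varepsilon,\gamma)$-configuration* consists of marginals $\mu,\nu$ and a set $\mathcal U\subseteq\mathcal F$ with $|\mathcal U|\ge2$, such that all distinct $f=(g,h)$ and $f'$ in $\mathcal U$ satisfy

$$I(D;g(X))\le\gamma,\qquad \|f-f'\|_\mu^2\le\gamma,\qquad \|f-f'\|_\nu^2\ge\varepsilon .$$

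The *ambiguity* of $\mathcal F$ is

$$\mathsf A(\varepsilon,\gamma)=\sup\ \frac{\ln|\mathcal U|}{\max_{f,f'\in\mathcal U}\|f-f'\|_\nu^2}.$$

The supremum is over all such configurations, and is $0$ if there are none.

**Theorem 4.2 (Label complexity of classification and regression).** Under either noise condition, for $0<\varepsilon\le1$,

$$c\,\mathsf A\Big(16\varepsilon,\frac cn\Big)\ \le\ m^*(n,\varepsilon)\ \le\ C\,\mathsf A\Big(\frac{\varepsilon}{144},\frac{CL}{n}\Big).$$

The lower bound holds for $n\ge1/\varepsilon$. The upper bound holds for $n\ge CL/\varepsilon$ and is attained by the algorithm of Section 5.2.

**Remark 4.1.** Suppose that some learner reaches error $\varepsilon$ with sample sizes $(n,m)$, where $n\ge1/\varepsilon$. The two bounds show that our algorithm reaches error $C\varepsilon$ with sample sizes $(CLn,Cm)$. The factor $L$ is charged only to source and unlabeled data.

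In contrast to the bounds of [1, 2], these results allow the encoder to be learned and involve no discriminator class. They use the true total variation and mutual information, although the sample may be far too small to estimate either.

## 5. Learning with Surrogate Domains

### 5.1 Information Theoretic Interpretation

Put a prior on the pair of domains. The identity of the best model $f^*$ carries at most $L$ nats. After many more than $L$ observations, the next observation therefore says almost nothing more about it. In other words, the posterior mean of $(P,\nu)$ hardly changes when we also condition on $f^*$.

Conditionally on $f^*$, the posterior mean is an average of pairs on which $f^*$ is invariant, so $f^*$ is invariant on it too. Hence most models that remain plausible are nearly invariant on one common pair of domains. An oracle would have to distinguish these models on that pair. Roughly, then, every ambiguity facing the learner is one the oracle also faces on some instance.

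This argument needs both terms of $I(D;Y,Z)$. An average of pairs satisfying only $D\perp Y\mid Z$ need not satisfy it.

### 5.2 Algorithm Design

The empirical distributions cannot serve as the common pair. In high dimension their feature supports are typically disjoint, even under an invariant encoder. The next lemma constructs a replacement.

**Lemma 5.1 (Surrogate distribution).** Let $\mathcal M_1,\dots,\mathcal M_J$ be nonempty compact convex sets of laws on a finite set. From $n$ independent samples of any law $R$, one can construct $\hat R$ such that, with probability at least $1-\delta$,

$$\mathrm{hel}^2(\hat R,\mathcal M_k)\le\frac4n\ln\frac{eJ^3}{\delta}\qquad\text{for every }k\text{ with }R\in\mathcal M_k .$$

Put $\alpha=\sqrt{C_0L/n}$ for a large universal constant $C_0$, and $\rho=\sqrt\varepsilon/12$. Split the source and unlabeled samples into halves. The algorithm has four steps.

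1. **Pilot.** On the first half, compute the source least-squares model $f_0$ and the empirical marginals $\mu_1,\nu_1$. Let $\mathcal M_0$ be the set of laws on $\mathcal X_S\times\mathcal X_T$ whose marginals $\mu',\nu'$ satisfy, for all $f,f'\in\mathcal F$,
$$\big|\|f-f'\|_{\mu'}-\|f-f'\|_{\mu_1}\big|\le\alpha,\qquad \big|\|f-f'\|_{\nu'}-\|f-f'\|_{\nu_1}\big|\le\alpha .$$
2. **Surrogate domains.** For $f=(g,h)$, let $\mathcal M_f$ be the set of laws whose two marginals have the same image under $g$. Pair up the source and target inputs of the second half. Apply Lemma 5.1, with $\delta=0.01$, to $\mathcal M_0$ and the nonempty sets $\mathcal M_f$. Let $\hat\mu,\hat\nu$ be the marginals of the result.
3. **Shortlist.** Keep the models with $\|f-f_0\|_{\hat\mu}\le4\alpha$ and $I(D;g(X))\le4\alpha^2$, where the information is computed under $(\hat\mu,\hat\nu)$. Let $\mathcal N$ be a maximal subset of them whose pairwise $\|\cdot\|_{\hat\nu}$-distances are at least $\rho$.
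4. **Target labels.** Return the least-squares model in $\mathcal N$ on the labeled target sample. If $\mathcal N$ is empty, return any model.

## 6. Applications and Separations

### 6.1 Adapters on a Frozen Backbone

Let $u(x)$ be an arbitrary fixed backbone and let $\{s_\theta\}$ be real-valued scores. Assume that the comparison sets $\{(x,x'):s_\theta(x)<s_\theta(x')\}$ have VC dimension at most $p$, where $p\ge1$. An *adapter family* is a finite family of models with

$$g(x)=\big(u(x),\ \psi_D(u(x),s_\theta(x))\big).$$

Here $D$ is the domain of $x$, the maps $\psi_S(u,\cdot)$ and $\psi_T(u,\cdot)$ are strictly increasing, and the head $h(u,\cdot)$ is nondecreasing. All of $\theta,\psi_S,\psi_T,h$ may vary over the family, and the dependence on $u$ is unrestricted.

**Theorem 6.1.** Let $\mathcal F$ be an adapter family.

(a) Let $\hat{\mathcal Y}=\mathcal Y\subset[0,1]$ with the absolute loss, which covers binary classification and normalized counts. For $m\ge1$ and $n\ge CK^7m^5(L+m^3)$, some learner satisfies, for all $P,Q$,

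$$\mathbb E\,\mathrm{err}_Q(\hat f)\le\min_{f\in\mathcal F}\big\{\mathrm{err}_P(f)+3\Delta_f(P,Q)\big\}+C\sqrt{\frac{p\ln(2m)}m}.$$

(b) In realizable classification, $m^*(n,\varepsilon)\le Cp\ln(2/\varepsilon)/\varepsilon$ whenever $n\ge CL/\varepsilon^2$.

The target labels pay only for the ordering induced by the score. The heads and the recalibration maps, including those acting only on the target, are paid for by the other data.

### 6.2 Ablation Study

**A single invariance.** Marginal invariance alone places no constraint on the target labels. Conditional invariance with overlap can solve the problem for the oracle and still leave a finite-sample learner needing labels for the whole head.

**Proposition 6.2.** For all $n$ and $d$, there are a binary classification family with one encoder and $2^d$ heads, and a set of pairs $(P,Q)$, with the following properties. Every pair has $I(D;Y\mid Z)=0$, a target-to-source feature density ratio of at most $2$, and a model with zero target error. The oracle finds that model with $m=0$. Every learner with $m\le d/2$ has expected target error at least $1/5$ on some pair.

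**Fixed discriminators.** The next result shows that our guarantees cannot be obtained by uniformly bounding the models that pass an adversarial test.

**Proposition 6.3.** Fix an integer $k\ge1$. For all large $d$, there is a binary classification family with $|\mathcal F|=2^d$ such that:

(a) $m^*(n,\varepsilon)\le Ck\ln(d)/\varepsilon$ whenever $n\ge Cd/\varepsilon$.

(b) For every class $\mathcal C$ of at most $\exp(d^k)$ discriminators $\mathcal Z\to[0,1]$, there is a noiseless realizable pair with the following property. If $m\le d/5$, then with probability $1-o(1)$ some model has zero source error, zero error on the labeled target sample, and
$$\max_{\phi\in\mathcal C}\big|\mathbb E_\mu\phi(g(X))-\mathbb E_\nu\phi(g(X))\big|=O(d^{-1/2}),$$
but has target error $1/2$.

**The size of the family.** In our theorems, $L$ cannot be replaced by the VC dimension of the predictors.

**Proposition 6.4.** There are families of $2^d$ models, computing only two distinct classifiers, such that for $\lambda=10$ we have $\mathcal R(\infty,0)\le0$ and $\mathcal R(n,0)\ge1/2-o(1)$ for all $n\le d/3$, as $d\to\infty$.

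## 7. Conclusion

Joint invariance cannot be verified in high dimension, but its full minimax value is available from polynomially many samples. In realizable problems, target labels are needed only to separate models that are nearly invariant and nearly agree on the source. This gives a precise reason to combine the two invariances of [1]: their conjunction is a linear constraint, and conditional invariance alone has no corresponding guarantee.

## References

[1] B. Li, Y. Wang, S. Zhang, D. Li, K. Keutzer, T. Darrell, H. Zhao. Learning invariant representations and risks for semi-supervised domain adaptation. CVPR, 2021. arXiv:2010.04647.

[2] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.

[3] Y. Ganin et al. Domain-adversarial training of neural networks. *JMLR*, 2016.

[4] H. Zhao, R. Tachet des Combes, K. Zhang, G. J. Gordon. On learning invariant representations for domain adaptation. ICML, 2019.

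[5] P. Valiant. Testing symmetric properties of distributions. *SIAM J. Comput.*, 2011.

[6] K. Stavropoulos. Multiaccuracy as an error benchmark for learning with distribution shift. arXiv:2611.19701.

[7] C.-Y. Chuang, A. Torralba, S. Jegelka. Estimating generalization under distribution shifts via domain-invariant representations. ICML, 2020.

[8] S. Hanneke, S. Kpotufe. On the value of target data in transfer learning. NeurIPS, 2019.

[9] M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893.

[10] R. Bhattacharjee, N. Rittler, K. Chaudhuri. Beyond discrepancy: a closer look at the theory of distribution shift. arXiv:2405.19156.

[11] J. Kostin, K. Jalaldoust, E. Bareinboim, S. Kpotufe, F. Yang. How useful is causal invariance for domain adaptation in finite-sample settings? arXiv:2606.12680.

[12] S. Ben-David, R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. ALT, 2012.

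[13] C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin, R. Urner. When can unlabeled data improve the learning rate? COLT, 2019.

[14] O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. COLT, 2019.

[15] O. Bousquet, M. Braverman, K. Efremenko, G. Kol, S. Moran. Statistically near-optimal hypothesis selection. arXiv:2108.07880.

[16] S. Kale, A. Shaeiri, K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003.

[17] A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066.

[18] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.

[19] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.

[20] G. Benedek, A. Itai. Learnability with respect to fixed distributions. *Theoret. Comput. Sci.*, 1991.

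[21] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[22] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[23] A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.

[24] M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

[25] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[26] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.

---

## A. Proof

Besides the inequalities of Pinsker, Hoeffding and Bernstein, we use four published results.

- **Vector contraction [23].** Let $\beta:\mathbb R^K\to\mathbb R$ be $a$-Lipschitz in the Euclidean norm. For any class of maps $v$ into $\mathbb R^K$ and independent uniform signs,
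$$\mathbb E\sup_v\sum_i\sigma_i\beta(v(x_i))\le\sqrt2\,a\,\mathbb E\sup_v\sum_{i,y}\sigma_{iy}v_y(x_i).$$
- **Minimax [24].** Infimum and supremum can be exchanged for a continuous convex–concave function on two convex sets, one of which is compact.
- **Packing [25].** Under any probability measure, a class of VC dimension at most $p$, $p\ge1$, contains at most $(C/r)^p$ sets whose pairwise symmetric differences have measure at least $r\in(0,1]$.
- **Generalized Hölder [26].** Let $G_i\ge0$ depend only on the coordinates in $S_i$ of a product probability space. If $c_i\ge0$ and $\sum_{i:k\in S_i}c_i\le1$ for every coordinate $k$, then $\mathbb E\prod_iG_i^{c_i}\le\prod_i(\mathbb EG_i)^{c_i}$.

### A.1 Proof of the oracle theorem

We first show that a Bayes risk depends on the input marginal only through a class of tests of small complexity.

Let $V$ be a finite-valued random variable indexing conditional laws $\eta_V(y\mid x)$. Put $\beta(v)=\min_{\hat y}\sum_y\ell(\hat y,y)v_y$, and define

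$$F(x_1,\dots,x_M)=\sum_{y_1,\dots,y_m}\beta\Big(\Big(\mathbb E_V\prod_{i=1}^M\eta_V(y_i\mid x_i)\Big)_{y_M\in\mathcal Y}\Big).\tag{2}$$

This is the Bayes risk of predicting the label at $x_M$ from the labels at $x_1,\dots,x_m$. Let $\Psi$ be the class of functions obtained from $F$ by fixing all arguments but one. Write $\|\nu-\nu'\|_\Psi=\sup_{\psi\in\Psi}|\mathbb E_\nu\psi-\mathbb E_{\nu'}\psi|$.

**Lemma A.1.** If $\hat\nu$ is the empirical law of $s$ independent draws from $\nu$, then $\mathbb E\|\nu-\hat\nu\|_\Psi\le CK^3\sqrt{M/s}$.

*Proof.* For an integer $r\ge1$, let $\mathcal B_r$ consist of the functions

$$x\mapsto\mathbb E_V[w(V)\,\eta_V(y'\mid x)],\qquad y'\in\mathcal Y,\quad 0\le w\le K^{rM},\quad \mathbb Ew\le1.$$

Fix $x_1,\dots,x_s$ and put $S(V,y')=\sum_i\sigma_i\eta_V(y'\mid x_i)$. For $z\ge0$,

$$\sup_{\phi\in\mathcal B_r}\sum_i\sigma_i\phi(x_i)\le z+K^{rM}\sum_{y'}\mathbb E_V\,(S(V,y')-z)_+ .$$

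Hoeffding's inequality gives $\mathbb E_\sigma(S-z)_+\le\sqrt{2s}\,e^{-z^2/(2s)}$. Taking $z^2=2s(rM+1)\ln K$, the expected supremum is at most $C\sqrt{srM\ln K}$.

Let $\Psi_r$ consist of the functions $\beta\circ v$ whose coordinates $v_y$ all lie in $\mathcal B_r$. It contains $0$, and $\beta$ is $\sqrt K$-Lipschitz. Symmetrization and vector contraction give

$$\mathbb E\|\nu-\hat\nu\|_{\Psi_r}\le CK^{3/2}\sqrt{rM\ln K/s}.$$

Now take $\psi\in\Psi$ with free position $i$. Let $\mathbf y$ range over the labels at the positions $k\in\{1,\dots,m\}\setminus\{i\}$. Put

$$p(\mathbf y)=\mathbb E_V\prod_k\eta_V(y_k\mid x_k),\qquad w_{\mathbf y}(V)=\frac{\prod_k\eta_V(y_k\mid x_k)}{p(\mathbf y)},$$

omitting those $\mathbf y$ with $p(\mathbf y)=0$. Since $\beta$ is positively homogeneous, $\psi=\sum_{\mathbf y}p(\mathbf y)\psi_{\mathbf y}$, where

$$\psi_{\mathbf y}(x)=\begin{cases}\beta\big((\mathbb E_V[w_{\mathbf y}\,\eta_V(y\mid x)])_y\big),&i=M,\\[2pt] \sum_{y'}\beta\big((\mathbb E_V[w_{\mathbf y}\,\eta_V(y\mid x_M)\,\eta_V(y'\mid x)])_y\big),&i\le m.\end{cases}$$

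If $K^{-rM}<p(\mathbf y)\le K^{-(r-1)M}$, then $\psi_{\mathbf y}$ is a sum of at most $K$ members of $\Psi_r$. There are at most $K^m$ vectors $\mathbf y$, so those in this range have total probability at most $2^{2-r}$. Therefore

$$\|\nu-\hat\nu\|_\Psi\le K\sum_{r\ge1}2^{2-r}\|\nu-\hat\nu\|_{\Psi_r}.$$

Taking expectations proves the lemma. ∎

**Proof of Theorem 4.1.** The oracle can simulate the source and unlabeled samples, which gives the first inequality.

Randomized learners are mixtures of finitely many deterministic rules. By the minimax theorem, it suffices to fix a finitely supported prior on $(P,Q)$ and find a learner whose average regret is at most $\mathcal R(\infty,m)+C\varepsilon$. Rescaling $\varepsilon$ then finishes the proof.

Draw $(P,Q)$ from the prior, and let $f^*$ minimize $B_f(P,Q)$. Given $(P,Q)$, draw independently:

- observations $O_1,O_2,\dots$ from $P\otimes\nu$;
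- auxiliary points $(\tilde X_i,\tilde Y_i)$ from $Q$, whose labels the learner never sees;
- the $m$ labeled target points and a test point, written $(X_i,Y_i)_{i\le M}=(\mathbf X,\mathbf Y)$.

Set

$$s=\Big\lceil\frac{K^6M^3}{\varepsilon^2}\Big\rceil,\quad t=\Big\lceil\frac{M^2\ln K}{\varepsilon^2}\Big\rceil,\quad \Lambda=L+t\ln K,\quad N=\Big\lceil\frac{(s+\lambda^2)\Lambda}{\varepsilon^2}\Big\rceil .$$

The assumption on $n$ ensures that $n\ge N+t$.

*Step 1: choose what to condition on.* For integers $a,b\ge0$, let

$$W_{a,b}=(O_1,\dots,O_a,\tilde X_1,\dots,\tilde X_b),\qquad V_b=(f^*,\tilde Y_1,\dots,\tilde Y_b).$$

The conditional entropy $\Phi(a,b)=H(Y_1\mid X_1,W_{a,b},V_b)$ lies in $[0,\ln K]$ and is nonincreasing in each argument. Abbreviate $W=W_{a,b}$, $W'=W_{a+s,b}$ and $V=V_b$, and put

$$\begin{aligned}\alpha_1&=I(V;O_{a+1},\dots,O_{a+s}\mid W),&\alpha_2&=I(V;O_{a+s+1}\mid W'),\\ \alpha_3&=\Phi(a,b)-\Phi(a+s,b),&\alpha_4&=\Phi(a,b)-\Phi(a,b+m).\end{aligned}$$

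Average over $0\le a<N$ and $0\le b<t$. Since $H(V)\le\Lambda$, telescoping bounds the four averages by $s\Lambda/N$, $\Lambda/N$, $s\ln K/N$ and $m\ln K/t$, respectively. Hence we can fix $a<N$ and $b<t$ with

$$\alpha_1+(\lambda+M)^2\alpha_2+M^2\alpha_3+M\alpha_4\le6\varepsilon^2.\tag{3}$$

Let $\pi$ and $\pi'$ be the laws of $V$ given $W$ and given $W'$. Let $\eta_V(\cdot\mid x)$ be the law of $Y_1$ given $(X_1=x,W,V)$, and define $\eta'_V$ in the same way with $W'$. On null events, choose these laws arbitrarily. Let $F$ and $F'$ be the functions (2) built from $(\pi,\eta)$ and $(\pi',\eta')$. Define

$$(\bar P,\bar\nu)=\mathbb E[(P,\nu)\mid W'],\qquad (P_V,Q_V)=\mathbb E[(P,Q)\mid W',V].$$

Then $Q_V=\nu_V\otimes\eta'_V$, where $\nu_V$ is its input marginal. The law of $O_{a+s+1}$ has marginals $P_V,\nu_V$ given $(W',V)$, and marginals $\bar P,\bar\nu$ given $W'$. By Pinsker's inequality,

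$$\mathbb E\,\mathrm{TV}(P_V,\bar P)\le\sqrt{\alpha_2},\qquad \mathbb E\,\mathrm{TV}(\nu_V,\bar\nu)\le\sqrt{\alpha_2}.\tag{4}$$

*Step 2: define the learner.* The learner observes $W$, which takes $a$ source points and $a+b$ unlabeled target points. Given its $m$ labeled target points, it predicts with the minimizing action in (2) for $F$.

Consider a reference law in which $(W,\mathbf X)$ has its true distribution, $V\sim\pi$ is independent of $\mathbf X$ given $W$, and the labels are drawn independently from $\eta_V(\cdot\mid X_i)$. Under this law the learner's expected loss is $\mathbb EF(\mathbf X)$. The Kullback–Leibler divergence of the true law of $(W,V,\mathbf X,\mathbf Y)$ from the reference law is

$$I(V;\mathbf X\mid W)+M\Phi(a,b)-H(\mathbf Y\mid\mathbf X,W,V).$$

The first term is at most $\alpha_1$, because $M\le s$. By the chain rule and exchangeability,

$$H(\mathbf Y\mid\mathbf X,W,V)\ge\sum_iH(Y_i\mid\mathbf X,\mathbf Y_{-i},W,V)=M\Phi(a,b+m).$$

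The divergence is therefore at most $\alpha_1+M\alpha_4$. Write $\nu^MF$ for the integral of $F$ against $\nu^{\otimes M}$. Then (3) gives

$$\mathbb E\,\mathrm{err}_Q(\hat f)\le\mathbb E[\nu^MF]+C\varepsilon.\tag{5}$$

*Step 3: replace the marginal by its posterior mean.* The class $\Psi$ associated with $F$ is determined by $W$. Let $\hat\nu$ be the empirical law of the target inputs in $O_{a+1},\dots,O_{a+s}$. Lemma A.1, applied conditionally on $(P,Q,W)$, gives $\mathbb E\|\nu-\hat\nu\|_\Psi\le C\varepsilon/M$.

Both $\Psi$ and $\hat\nu$ are determined by $W'$, so Jensen's inequality gives the same bound for $\mathbb E\|\bar\nu-\hat\nu\|_\Psi$. Replacing one coordinate at a time,

$$\mathbb E|\nu^MF-\bar\nu^MF|\le M\,\mathbb E\|\nu-\bar\nu\|_\Psi\le C\varepsilon.\tag{6}$$

*Step 4: replace $F$ by $F'$.* A Bayes risk is $1$-Lipschitz in the joint law of the labels, in total variation. Hence

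$$|F(\mathbf x)-F'(\mathbf x)|\le\mathrm{TV}(\pi,\pi')+\sum_{i=1}^M\mathbb E_{V\sim\pi'}\mathrm{TV}\big(\eta_V(\cdot\mid x_i),\eta'_V(\cdot\mid x_i)\big).$$

Integrate against $\bar\nu^{\otimes M}$, and use (4) to replace $\bar\nu$ by $\nu_V$ in each summand. The expected divergence of $\pi'$ from $\pi$ is $\alpha_1$. The expected divergence of $\eta'_V(\cdot\mid x)$ from $\eta_V(\cdot\mid x)$, with $x\sim\nu_V$, is $\alpha_3$. Thus

$$\mathbb E|\bar\nu^MF-\bar\nu^MF'|\le\sqrt{\alpha_1}+M\sqrt{\alpha_2}+M\sqrt{\alpha_3}\le C\varepsilon.\tag{7}$$

*Step 5: compare with the oracle.* Fix $W'$ and consider the random pair of domains $(\bar P,\ \bar\nu\otimes\eta'_V)$ with $V\sim\pi'$. All these pairs give the oracle the same input $(\bar P,\bar\nu)$. If a convex set is prescribed, this input lies in it.

The Bayes risk of this problem with $m$ labeled points is exactly $\bar\nu^MF'$, and no oracle has smaller average risk. Therefore

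$$\bar\nu^MF'\le\mathcal R(\infty,m)+\mathbb E\big[B_{f^*}(\bar P,\bar\nu\otimes\eta'_V)\mid W'\big].\tag{8}$$

Each $B_f$ is jointly convex, and is $2\lambda$-Lipschitz in each argument in total variation. Also, $f^*$ is determined by $V$. By (4), Jensen's inequality and (3),

$$\mathbb EB_{f^*}(\bar P,\bar\nu\otimes\eta'_V)\le\mathbb EB_{f^*}(P_V,Q_V)+4\lambda\sqrt{\alpha_2}\le\mathbb EB_{f^*}(P,Q)+C\varepsilon.$$

Combining this with (5)–(8) completes the proof. ∎

### A.2 Proof of the surrogate lemma

Let $\mathcal E_k$ be the convex set of positive functions $\phi$ with $\mathbb E_{R''}\phi\le1$ for all $R''\in\mathcal M_k$. Define

$$d_k(R')=\sup_{\phi\in\mathcal E_k}\mathbb E_{R'}[1-1/\phi].$$

This function is convex and lower semicontinuous, with values in $[0,1]$.

By normalization, every positive $\phi$ satisfies $\mathbb E_{R'}[1/\phi]\cdot\max_{R''\in\mathcal M_k}\mathbb E_{R''}\phi\ge1-d_k(R')$. The AM–GM inequality and the minimax theorem give

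$$2\sqrt{1-d_k(R')}\le\max_{R''\in\mathcal M_k}\inf_{\phi>0}\big(\mathbb E_{R'}[1/\phi]+\mathbb E_{R''}\phi\big)=2-\mathrm{hel}^2(R',\mathcal M_k).$$

Hence $\mathrm{hel}^2(R',\mathcal M_k)\le2d_k(R')$.

Start with weight $1$ on each $k$. In round $i$, let $w$ be the normalized weights. Let $R_i$ minimize $\sum_kw_kd_k$, with minimum value $v$. By the minimax theorem, there are $\phi_{k,i}\in\mathcal E_k$ such that

$$\sum_k\frac{w_k}{\phi_{k,i}(o)}\le1-v+\frac1n\qquad\text{for every point }o.$$

Read the $i$-th sample $O_i$, and multiply weight $k$ by $\sqrt{(1+d_k(R_i))/\phi_{k,i}(O_i)}$.

By AM–GM, the total weight grows by a factor of at most $1+1/(2n)$ in each round. No final weight exceeds $J\sqrt e$, so

$$\prod_{i\le n}(1+d_k(R_i))\le eJ^2\prod_{i\le n}\phi_{k,i}(O_i).$$

If $R\in\mathcal M_k$, the product on the right has expectation at most $1$, since $\phi_{k,i}$ is chosen before $O_i$ is read. With probability at least $1-\delta$, it is at most $J/\delta$ for all such $k$.

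Output $\hat R=\frac1n\sum_iR_i$. Convexity and the bound $\ln(1+x)\ge x/2$ on $[0,1]$ give $d_k(\hat R)\le\frac2n\ln(eJ^3/\delta)$. ∎

### A.3 Proof of the classification and regression bounds

Let $p,q$ be the laws of $Z$ in the two domains. We use

$$\tfrac14\mathrm{hel}^2(p,q)\le I(D;Z)\le\mathrm{hel}^2(p,q),\qquad \big|\|\phi\|_\nu-\|\phi\|_{\nu'}\big|\le\mathrm{hel}(\nu,\nu')\ \text{ for }|\phi|\le1.\tag{9}$$

For the first statement, the divergence of a Bernoulli$(\frac{1+x}2)$ law from a fair coin lies between $x^2/2$ and $x^2$. Apply this with $x=(p-q)/(p+q)$, and note that $\sum(p-q)^2/(p+q)$ lies between $\mathrm{hel}^2$ and $2\,\mathrm{hel}^2$. The second statement is the triangle inequality for $\phi\sqrt\nu$ and $\phi\sqrt{\nu'}$.

**Lemma A.2.** Assume either noise condition under the marginal $\nu$. Let $d=\|f-\bar f\|_\nu$ and suppose $\|\bar f-f^*\|_\nu\le d/5$. The probability that $f$ has no larger square loss than $\bar f$ on $m$ samples is at most $e^{-c_1md^2}$, for a universal $c_1>0$.

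*Proof.* The excess square loss of any model $f$ lies between $\frac12\|f-f^*\|_\nu^2$ and $\|f-f^*\|_\nu^2$. So $\xi=(Y-f)^2-(Y-\bar f)^2$ has mean at least $\frac12(4d/5)^2-(d/5)^2\ge d^2/4$. Also $|\xi|\le4|f-\bar f|\le4$, so $\mathbb E\xi^2\le16d^2$. Apply Bernstein's inequality. ∎

**Lemma A.3.** Suppose $I(D;g(X))\le\gamma\le1/16$ under $(\mu,\nu)$. Then there are laws $\mu'\le2\mu$ and $\nu'\le2\nu$ with the same image under $g$, such that $\mathrm{hel}(\nu',\nu)\le4\sqrt\gamma$ and $\mathrm{KL}(\nu'\|\nu)\le96\gamma$. The same bounds hold for $\mu'$ and $\mu$.

*Proof.* By (9), $\mathrm{TV}(p,q)\le\mathrm{hel}(p,q)\le2\sqrt\gamma\le1/2$. So $p\wedge q$ has mass at least $1/2$. Let $\kappa$ be its normalization, and reweight $\mu$ and $\nu$ by $(\kappa/p)\circ g$ and $(\kappa/q)\circ g$.

We have $\|\sqrt{p\wedge q}-\sqrt q\|_2\le2\sqrt\gamma$, and $\sqrt\kappa$ is the unit vector nearest to $\sqrt{p\wedge q}$. Hence $\mathrm{hel}(\nu',\nu)=\mathrm{hel}(\kappa,q)\le4\sqrt\gamma$. Since $\nu'\le2\nu$, we get $\mathrm{KL}\le\chi^2\le6\,\mathrm{hel}^2$. The source is treated in the same way. ∎

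**Proof of Theorem 4.2, upper bound.** The assumption on $n$ gives $3\alpha\le\rho/2$. Each constraint defining $\mathcal M_0$ confines a linear functional to an interval, and each $\mathcal M_f$ is defined by linear equations. So these sets are compact and convex.

For large $C_0$, the following three events hold together with probability at least $0.97$.

- $\mu\otimes\nu\in\mathcal M_0$. This follows from Bernstein's inequality for the functions $(f-f')^2$ and a union bound.
- $\|f_0-f^*\|_\mu\le\alpha$. This follows from Lemma A.2 on the source, with $\bar f=f^*$, and a union bound.
- The surrogate is within Hellinger distance $\alpha$ of both $\mathcal M_0$ and $\mathcal M_{f^*}$. This follows from Lemma 5.1, conditionally on the first half of the data.

Assume these events. By (9), each distance $\|f-f'\|$ under $\hat\mu$ or $\hat\nu$ is within $3\alpha$ of its true value. The two surrogate feature laws of $f^*$ are within Hellinger distance $2\alpha$ of each other. Hence $f^*$ is kept in Step 3. By maximality, some $\bar f\in\mathcal N$ has $\|\bar f-f^*\|_\nu\le2\rho$.

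Every subset of $\mathcal N$ with at least two elements is a $(\rho^2,64\alpha^2)$-configuration under $(\hat\mu,\hat\nu)$. Put $A=\mathsf A(\rho^2,64\alpha^2)$. If $A=0$, then $\mathcal N=\{\bar f\}$ and no labels are needed.

Otherwise $A\ge\ln2$, and we take $m=\lceil63A/c_1\rceil\le CA$. List $\mathcal N$ as $f_1=\bar f,f_2,\dots$ in order of increasing $d_k=\|f_k-\bar f\|_\nu$. For $k\ge2$ we have $d_k\ge\rho-3\alpha\ge3\alpha$. The first $k$ models therefore have $\hat\nu$-diameter at most $2d_k+3\alpha\le3d_k$, and so

$$\ln k\le9Ad_k^2 .$$

By Lemma A.2, the probability of returning a model with $d_k\ge10\rho$ is at most $\sum_{k\ge2}k^{-7}<0.01$. Otherwise $\|\hat f-f^*\|_\nu\le12\rho=\sqrt\varepsilon$. ∎

**Proof of Theorem 4.2, lower bound.** Take a $(16\varepsilon,\gamma)$-configuration $(\mu,\nu,\mathcal U)$ with $\gamma=c/n\le c\varepsilon$. Let $r\ge16\varepsilon$ be its squared target diameter.

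For each $f\in\mathcal U$, take the marginals $\mu_f,\nu_f$ given by Lemma A.3, and label both domains as follows. In classification, flip $f(X)$ with probability $1/4$. In regression, let $Y\in\{-1,2\}$ have mean $f(X)$. The resulting pair is realizable. In both cases, the label laws of two models at $x$ have divergence at most $C(f(x)-f'(x))^2$.

Let $\mathbb P_f$ be the law of all the data under this pair. Let $\mathbb P_0$ be their law when the marginals are $\mu,\nu$ and the labels come from one fixed member of $\mathcal U$. Then

$$\mathrm{KL}(\mathbb P_f\|\mathbb P_0)\le Cn\gamma+Cmr .$$

We may clip $\hat f$ to $[0,1]$. The events $E_f=\{\|\hat f-f\|_\nu<2\sqrt\varepsilon\}$ are disjoint. For small $c$, (9) shows that a successful learner has $\mathbb P_f(E_f)\ge0.9$ for every $f$. Some $f$ has $\mathbb P_0(E_f)\le1/|\mathcal U|$. For this $f$, data processing gives

$$\mathrm{KL}(\mathbb P_f\|\mathbb P_0)\ge0.9\ln|\mathcal U|-0.33\ge0.4\ln|\mathcal U|.$$

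Choose $c$ so that $Cn\gamma\le0.2\ln2$. Then $m$ is at least a constant multiple of $\ln|\mathcal U|/r$. ∎

### A.4 Proof of the adapter bounds

Draw $u$ from its law under $\nu$, and then draw $x,x'$ independently from $\nu(\cdot\mid u)$. Let $\kappa_\nu(\theta,\theta')$ be the probability that $(x,x')$ lies in exactly one of the comparison sets of $\theta$ and $\theta'$. Define $\kappa_\mu$ in the same way.

**Part (a).** By Theorem 4.1 with $\lambda=3$ and $\varepsilon=m^{-1/2}$, it suffices to give an oracle with the stated bound.

Attach an independent uniform $\omega\in[0,1]$ to each point, and define its conditional rank

$$r^\nu_\theta=\nu\big(s_\theta<s_\theta(x)\mid u\big)+\omega\,\nu\big(s_\theta=s_\theta(x)\mid u\big).$$

Given $u$, the rank is uniform. It is nondecreasing in the lexicographic order of $(s_\theta(x),\omega)$. Define $r^\mu_\theta$ likewise. A *profile* is a map $q(u,r)\in\mathcal Y$ that is nondecreasing in $r$. We need three facts.

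*(i) On the source, a model with score $\theta$ equals $q_f(u,r^\mu_\theta)$ almost surely, for some profile $q_f$.* To see this, compose $h$ and $\psi_S$ with the conditional quantile function of $s_\theta$.

*(ii) For every profile, $\mathbb E_\nu|q(u,r^\nu_\theta)-q(u,r^\nu_{\theta'})|\le2\sqrt{\kappa_\nu(\theta,\theta')}$, and likewise for $\mu$.*

Fix a level $z$. Given $u$, the events $\{q(u,r_\theta^\nu)>z\}$ and $\{q(u,r_{\theta'}^\nu)>z\}$ have equal probability. Their two set differences therefore have a common probability $a(u)$. A pair with one point in each difference is ordered oppositely by the two ranks. For such a pair, $s_\theta(x)-s_\theta(x')$ and $s_{\theta'}(x)-s_{\theta'}(x')$ have different signs in $\{-,0,+\}$. This event has probability at most $2\kappa_\nu$, so $2\,\mathbb Ea^2\le2\kappa_\nu$. The symmetric difference thus has probability at most $2\sqrt{\kappa_\nu}$. Integrate over $z\in[0,1]$.

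*(iii) If $f\in\mathcal F$ has score $\theta$, then for every profile,*

$$\mathrm{err}_Q\big(q(u,r^\nu_\theta)\big)\le\mathrm{err}_P\big(q(u,r^\mu_\theta)\big)+3\Delta_f .$$

Let $\varrho_S(Z,\omega)$ and $\varrho_T(Z,\omega)$ be the conditional ranks of the last coordinate of $Z$ given $u$, under the source and target feature laws. Set each to $0$ on fibers that have zero mass under its law. By strict monotonicity of $\psi_S$ and $\psi_T$, we have $\varrho_S=r_\theta^\mu$ on the source and $\varrho_T=r_\theta^\nu$ on the target. The risks of $q(u,\varrho_S)$ under $P$ and $Q$ differ by at most $\Delta_f$.

Fix $z$, and let $E_S=\{q(u,\varrho_S)>z\}$ and $E_T=\{q(u,\varrho_T)>z\}$. On each fiber these are upper sets of one total order, so they are nested. Let $w(u)$ be the length of $\{r:q(u,r)>z\}$. Then $P(E_S\mid u)=w(u)$ and $Q(E_T\mid u)=w(u)$. For suitable signs $\sigma(u)$,

$$Q(E_S\triangle E_T)=\mathbb E_Q\big[\sigma(u)(\mathbf 1_{E_S}-w(u))\big]\le2\Delta_f .$$

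The inequality holds because the integrand is a $[-1,1]$-valued function of $(Z,\omega)$ with mean zero under $P$. Integrating over $z$ proves (iii).

The oracle chooses a $(1/m)$-net of the scores for $(\kappa_\mu+\kappa_\nu)/2$. By the packing bound, it has at most $(Cm)^p$ elements. For each $\theta'$ in the net, the oracle chooses a profile $q'$ that minimizes $\mathrm{err}_P(q'(u,r^\mu_{\theta'}))$ to within $1/m$. The corresponding candidate is the randomized target predictor $q'(u,r^\nu_{\theta'})$.

Given $f$ with score $\theta$, take the nearest $\theta'$ in the net. Apply (ii), (iii), (ii), the choice of $q'$, (ii) and (i), in this order. The candidate's target error is then at most $\mathrm{err}_P(f)+3\Delta_f+C/\sqrt m$. Selecting the candidate of least empirical target loss, averaged over $\omega$, adds at most $C\sqrt{p\ln(2m)/m}$ in expectation.

**Part (b).** Let $f,f'$ be distinct members of an $(\varepsilon,\gamma)$-configuration with $\gamma\le\varepsilon^2/64$, and let their scores be $\theta,\theta'$. Put

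$$a(u)=\nu(f=1,f'=0\mid u),\qquad b(u)=\nu(f=0,f'=1\mid u).$$

The total variation distance between the target laws of $(u,f)$ and $(u,f')$ is $\mathbb E|a-b|$. Passing through their source laws bounds it by $2\sqrt{2\gamma}+\gamma\le4\sqrt\gamma$. By monotonicity, $\mathbb E[ab]\le\kappa_\nu(\theta,\theta')$. Since $a+b\le|a-b|+2\sqrt{ab}$,

$$\varepsilon\le\mathbb E[a+b]\le4\sqrt\gamma+2\sqrt{\kappa_\nu(\theta,\theta')}.$$

Thus $\kappa_\nu(\theta,\theta')\ge\varepsilon^2/16$. The packing bound gives $\mathsf A(\varepsilon,\varepsilon^2/64)\le Cp\ln(2/\varepsilon)/\varepsilon$, and Theorem 4.2 applies. ∎

### A.5 Proof of the separations

**Proof of Proposition 6.2.** Both input spaces are $[d]\times[2N]$, and the encoder is the identity. The heads are $h_\sigma(i,k)=\sigma_i$ for $\sigma\in\{0,1\}^d$.

Choose $\sigma$ uniformly. Independently, choose a uniformly random labeling $y$ that is balanced on each block $\{i\}\times[2N]$. Both domains are labeled by $y$. The source marginal is uniform, and the target marginal is uniform on $\{(i,k):y(i,k)=\sigma_i\}$. Conditional invariance and the density bound hold, and $h_\sigma$ has zero target error. The oracle reads $\sigma$ from $(P,\nu)$.

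Consider all the sample points together with a test point. Two of them coincide with probability $O((n+m+1)^2/N)$. If none do, their positions within the blocks are uniformly random distinct positions, independent of the labels and of $\sigma$. So, up to total variation $o(1)$ as $N\to\infty$, the data reveal $\sigma_i$ only in blocks that contain a labeled target point. The test point avoids these blocks with probability at least $1/2$. The expected error is therefore at least $1/4-o(1)$. ∎

**Proof of Proposition 6.3.** Let $J=2^d$ and $N=d^{k+1}$. Every input contains a map $\sigma:[J]\to[N]$ and a vector $v\in\{0,1\}^J$. A source input also contains a bit $y$, and a target input also contains $w\in\{0,1\}^J$.

Model $j$ predicts $f_j=y$ on the source and $f_j=w_j$ on the target. Let $S_j=\{i\ne j:\sigma(i)=\sigma(j)\}$. The encoder is

$$g_j(x)=\begin{cases}(D,\ f_j),&v_j=0,\\ (\sigma,\ (v_i)_{i\in S_j},\ f_j),&v_j=1,\ x\in\mathcal X_S,\\ (\sigma,\ (1-v_i)_{i\in S_j},\ f_j),&v_j=1,\ x\in\mathcal X_T,\end{cases}$$

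and the head reads the last bit.

*(a)* Suppose that, for every $j$ in a set $U$, the two laws of $g_j$ are within total variation $\tau=1/10$. Then $v_j=0$ has probability at most $\tau$ in each domain.

For each $\sigma$, pair up members of $U$ that have the same value of $\sigma$, leaving at most $N$ unpaired. Let $E_j$ be the event that $v_j=1$, that $j$ has a partner, and that the bit reported for the partner is $1$. This event is determined by $g_j$.

On the source, $E_j$ holds when both bits of the pair equal $1$. Hence $\sum_{j\in U}\mu(E_j)\ge|U|-N-2\tau|U|$. On the target, $E_j$ requires the partner's bit to be $0$. Hence $\sum_{j\in U}\nu(E_j)\le\tau|U|$. The two sums differ by at most $\tau|U|$, so

$$|U|\le N/(1-4\tau)<2N.\tag{10}$$

By Pinsker's inequality, $\mathsf A(\varepsilon,1/200)\le\ln(2N)/\varepsilon$. Theorem 4.2 gives (a).

*(b)* Put each $j$ in $U$ independently with probability $q=J^{-3/4}$. Let $\mu_U$ and $\nu_U$ be uniform on the inputs that have $v_j=1$ for all $j\in U$.

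Fix $j$, a discriminator $\phi$ and one domain, and condition on $j\in U$. The mean of $\phi(g_j)$ is an average over $\sigma$ of $[0,1]$-valued functions $G_\sigma(U)$. Each $G_\sigma$ depends only on $U\cap S_j$, and each $i\ne j$ lies in $S_j$ with probability $1/N$.

Apply the generalized Hölder inequality to the functions $\exp(\frac zN(G_\sigma-\mathbb E_UG_\sigma))$, with exponents $N\Pr(\sigma)$. With Hoeffding's lemma, this bounds the moment generating function of the centered average by $\exp(z^2/(8N))$. So the average deviates from its expectation by more than $t$ with probability at most $2e^{-2Nt^2}$.

After averaging over $U$, the reported bits are independent. Their mean is $(1+q)/2$ on the source and $(1-q)/2$ on the target. By Pinsker's inequality, the two expectations differ by at most $2q\sqrt J=2J^{-1/4}$.

Take $t^2=\ln(16J|\mathcal C|)/(2N)=O(1/d)$. By a union bound, there is a set $U$ with $|U|\ge J^{1/4}/2$ such that every $\phi\in\mathcal C$ has advantage at most $2t+2J^{-1/4}$ against every $j\in U$.

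Choose $j^*\in U$, and modify $\nu_U$ by complementing the bits $v_i$ for $i\in S_{j^*}$. Label both domains by $f_{j^*}$. Model $j^*$ is now jointly invariant, so the pair is realizable. For any other $j\in U$, the modification changes $g_j$ only if $\sigma(j)=\sigma(j^*)$. Its advantages therefore grow by at most $1/N$.

Each such $j$ has zero source error and target error $1/2$. It fits the labeled target sample with probability $2^{-m}\ge J^{-1/5}$, independently over $j$. With probability $1-o(1)$, at least one of them fits. ∎

**Proof of Proposition 6.4.** Use the same encoders with $N=1$. Let $w$ be a single bit, and put $f_j=w\oplus(j\bmod2)$ on the target. There are only two distinct classifiers.

By (10), at most one model has feature laws within total variation $1/10$. Every other model has $B_f>1$. The oracle outputs that model if it exists, and any model otherwise. By (1), its regret is at most $0$.

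Now choose $j^*$ uniformly. Let both marginals be uniform subject to $v_{j^*}=1$, and label both domains by $f_{j^*}$. Then $B_{f_{j^*}}=0$. Given the data, $j^*$ is uniform among the indices whose bit equals $1$ in all $2n$ inputs. Each other index survives independently with probability $4^{-n}\ge J^{-2/3}$. With probability $1-o(1)$, the survivors therefore have each parity in proportion $1/2+o(1)$. Every learner has expected error at least $1/2-o(1)$. ∎

### A.6 Discussions

**Other objectives.** The proof of Theorem 4.1 uses only that each $B_f$ is convex and Lipschitz in total variation. It applies to any benchmark that is a minimum of finitely many such functionals.

**Minimax scope.** The theorems compare worst-case performance, and Theorem 4.1 allows a convex restriction on $(P,\nu)$. They do not assert that a learner matches the oracle on each individual pair of domains. Nor do they certify that the selected representation is invariant.

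**Computation and exponents.** The results are statistical. Theorem 4.1 obtains its learner from the minimax theorem, and the algorithm of Section 5.2 enumerates $\mathcal F$ and optimizes over distributions on the input space. Proposition 6.4 shows that the linear dependence on $L$ is necessary. We do not claim that the powers of $m$, $K$ and $1/\varepsilon$ in Theorem 4.1 are optimal.
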